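# Testing the Bradley-Terry-Luce Model Without Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any win probabilities on the edges of a forest fit a Bradley-Terry-Luce (BTL) model, so a test of this model would seem to need cycles in the comparison graph. We show that it does not when pairs are sampled at random. Suppose each pair of $n$ agents is sampled with probability $p$ and then compared $k$ times, and all win probabilities lie within $\tau/2$ of $1/2$. The goal is to test whether the complete matrix of win probabilities is BTL. When $np=n^{-\gamma}$, the observed graph consists of trees of bounded size, and almost all agents never play. In this regime we find a sharp transition at the largest zero $\zeta_k$ of the Legendre polynomial of degree $\lfloor k/2\rfloor$. If $\tau<\zeta_k$, the critical threshold of the testing problem is $n^{-1/8+O(\gamma)}$. If $\tau>\zeta_k$, it stays bounded away from zero for every $\gamma>0$. We also show that for all $k\ge2$ and $\tau<1$, the critical threshold is $n^{-1/4+o(1)}$ whenever $e^{-o(\sqrt{\log n})}\le np\le1$. The transition comes from a rigidity theorem: below $\zeta_k$, finitely many tree densities characterize the BTL class.

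**Index Terms.** Bradley-Terry-Luce model, minimax hypothesis testing, sublinear sample complexity, tree densities, Gauss quadrature.

## I. Introduction

The BTL model [1], [2] gives each of $n$ agents a skill score $\alpha_i>0$, and lets $i$ beat $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. Makur and Singh [3] developed a minimax theory for testing this assumption. In one of their settings, a complete matrix of win probabilities is fixed, and each pair is then observed independently with probability $p$. Their guarantees require $np\gtrsim\log n$ and concern the fit on the observed pairs.

We ask what can be learned about the complete matrix in the same sampling model when $np\to0$. The outlook seems poor. There are far fewer games than agents, so the scores cannot be estimated. The observed graph is a forest with high probability, so the true probabilities on its edges are exactly those of some BTL model.

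What remains is that the observed trees are random samples from a single matrix. We therefore ask: *do the frequencies of outcomes on small trees reveal whether a model is BTL?* The answer depends on the number $k$ of comparisons per pair and on how lopsided a match can be. With two or three comparisons per pair, $n^{1-\gamma}$ pairs never suffice for a consistent test. With four, they suffice for small $\gamma$ if win probabilities are capped at $78\%$, but not if they are capped at $79\%$. We locate this transition for every $k$.

### A. Related Literature

The closest works are [3] and its extension to generalized Thurstone models [4]. Both measure separation on the observed edges, where it is zero for a forest. Seshadri and Ugander [5] derive lower bounds for testing independence of irrelevant alternatives from cycle decompositions. Singh and Davidov [6] give lack-of-fit tests for cardinal comparisons on random graphs above the connectivity threshold, and point out that their statistics vanish on trees. Georgakopoulos and Tyros [7] test the BTL condition with a number of queries independent of $n$, but their tester chooses triangles and reads exact probabilities. Rastogi et al. [8] treat two-sample testing. To our knowledge, no earlier goodness-of-fit test for the BTL class works with $o(n)$ passively sampled pairs.

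Counts of acyclic subgraphs were used for inference in network models by Bickel, Chen and Levina [9]. Kong and Valiant [10] showed, for regression and classification, that quality of fit can be estimated from far fewer samples than fitting requires. Our rigidity theorem is in the spirit of finite forcibility [11], but it concerns an infinite-dimensional class of models and uses trees only. Other borrowed ideas are credited where they appear.

### B. Main Contributions

1. We determine the dynamic range at which testing from polynomially fewer pairs than agents becomes impossible. Below it, the exponent of the critical threshold tends to $1/8$ as $\gamma\to0$ (Theorem 1).
2. We show that slightly sublinear samples, still without cycles, achieve the optimal exponent $1/4$ for every $k\ge2$ (Theorem 2).
3. We prove that, below the transition, finitely many tree densities force a model to be BTL, with a stability bound independent of $n$ (Theorem 3).

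### C. Outline

Section II sets up the problem, and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI lists what remains open.

### D. Notational Preliminaries

We write $[n]=\{1,\dots,n\}$. The symbol $\operatorname{avg}$ denotes the uniform average over indices in $[n]$, with repetitions allowed. The parameters $k\ge2$ and $\tau\in(0,1)$ are fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $k$ and $\tau$ unless otherwise indicated.

## II. Formal Setup and Goal

We work in the symmetric setting, where the order of the two agents in a comparison is irrelevant.

**Definition 1 (Pairwise Comparison Model).** A model $P$ is a skew-symmetric matrix of *margins* $(t_{ij})_{i,j\in[n]}$, where $i$ beats $j$ with probability $(1+t_{ij})/2$. It is a BTL model if $t_{ij}=\tanh(x_i-x_j)$ for some $x\in\mathbb R^n$. The skill scores are then $\alpha_i=e^{2x_i}$.

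**Assumption 1 (Dynamic Range).** Every model satisfies $|t_{ij}|\le\tau$ for all $i,j$.

This is the dynamic range assumption of [3], with $\tau=(1-\delta)/(1+\delta)$. After $P$ is fixed, each unordered pair is sampled independently with probability $p$. For each sampled pair we observe $k$ independent comparisons.

Define the separation distance by
$$\operatorname{dist}(P)^2=\inf_{x\in\mathbb R^n}\operatorname*{avg}_{i,j}\big(t_{ij}-\tanh(x_i-x_j)\big)^2 .$$
It involves all pairs, observed or not. Let $\mathcal M_0$ be the set of BTL models and $\mathcal M(\epsilon)$ the set of models with $\operatorname{dist}(P)\ge\epsilon$, both subject to Assumption 1. The minimax risk is the infimum over tests of the worst type I error on $\mathcal M_0$ plus the worst type II error on $\mathcal M(\epsilon)$. These probabilities include the sampling of the graph. As in [3], the *critical threshold* $\varepsilon_{\mathsf c}$ is the infimum of those $\epsilon$ for which the minimax risk is at most $1/2$. Our goal is to determine $\varepsilon_{\mathsf c}$ when $np\le1$.

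## III. Main Results and Discussion

### A. Tree Densities and Decision Rule

A *scored tree* $F$ is a tree on a vertex set $[v]$ with a score $z_e\in\{0,\dots,k\}$ on each edge $e=(a,b)$, $a<b$. Its density in $P$ is
$$\hom(F,P)=\operatorname*{avg}_{i_1,\dots,i_v}\ \prod_{e=(a,b)}\mathbb P\Big(\mathrm{Bin}\big(k,\tfrac{1+t_{i_ai_b}}2\big)=z_e\Big).$$
Let $d_r(P,B)$ be the maximum of $|\hom(F,P)-\hom(F,B)|$ over scored trees with at most $r$ edges. The binomial probabilities span the polynomials of degree at most $k$. Hence $d_r$ also controls the densities of trees whose edges are weighted by any such polynomials.

To estimate $\hom(F,P)$, count the injections $[v]\to[n]$ that send every edge of $F$ to a sampled pair with the prescribed score, and divide by $n^vp^{v-1}$. Given $r$, our test accepts if and only if some $B\in\mathcal M_0$ matches all these estimates, for trees with at most $r$ edges, to within
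$$\sigma_r=(C_0r)^r\big(n(np)^r\big)^{-1/2}.\tag{1}$$
Here $C_0$ is a large constant.

### B. Bounds on the Critical Threshold

Let $\zeta_k$ be the largest zero of the Legendre polynomial $L_{\lfloor k/2\rfloor}$.

**Theorem 1 (Polynomially Sublinear Samples).** *Fix $\gamma\in(0,1)$ and let $np=n^{-\gamma}$. There is $c_\gamma>0$ such that the following hold for all large $n$.*

1. *If $\tau<\zeta_k$, then for a constant $r_0=r_0(k,\tau)$,*
$$c_\gamma\,n^{-(1-\gamma)/8}\le\varepsilon_{\mathsf c}\le C\,n^{-(1-r_0\gamma)/8}.$$
2. *If $\tau>\zeta_k$, then*
$$c_\gamma\le\varepsilon_{\mathsf c}\le Ce^{-c/\gamma^2}.$$

The critical cap $(1+\zeta_k)/2$ on the win probabilities takes the following values.

| $k$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 |
|---|---|---|---|---|---|
| Critical cap | 0.5 | 0.7887 | 0.8873 | 0.9306 | 0.9531 |

Even above the transition, any fixed separation is detectable from $n^{1-\gamma}$ pairs for some $\gamma>0$. However, $\gamma$ must then tend to zero with the separation. The transition disappears when the sample is only slightly sublinear.

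**Theorem 2 (Slightly Sublinear Samples).** *If $np\le1$ and $\log\frac1{np}=o(\sqrt{\log n})$, then $\varepsilon_{\mathsf c}=n^{-1/4+o(1)}$ for every $k\ge2$ and $\tau\in(0,1)$.*

The lower bound here already holds for the simple null $t\equiv0$. Thus $n$ unknown scores and the absence of cycles together cost only a factor $n^{o(1)}$.

### C. Rigidity of the BTL Class

The upper bounds follow from two deterministic statements. The first holds for all $k$ and $\tau$, but leaves an error that depends on the size of the trees.

**Proposition 1 (Approximate Rigidity).** *For every model $P$, every $B\in\mathcal M_0$ and every $r\ge1$, there is $x'\in\mathbb R^n$ with $\|x'\|_\infty\le C$ such that*
$$\operatorname*{avg}_{i,j}\big(t_{ij}-\tanh(x_i'-x_j')\big)^2\le Ce^{-cr^2}+C^rd_r(P,B).$$

**Theorem 3 (Exact Rigidity).** *If $\tau<\zeta_k$, there is $r_0=r_0(k,\tau)$ such that for every $n$, every model $P$ and every $B\in\mathcal M_0$,*
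$$\operatorname{dist}(P)^2\le C\,d_{r_0}(P,B)^{1/2}.$$

Theorem 3 starts from a cancellation. When Kolmogorov's loop criterion for a cycle of length four is written in margins, the product of all four margins drops out. Every remaining term lives on a forest and can be estimated without seeing the cycle.

Informally, the Legendre polynomial enters as follows. One can add to each BTL margin $A$ a weak independent noise that trees cannot distinguish from a change in the distribution of skills. To first order, the law $\nu$ of the noisy margin must have $(t-A)^2\nu(dt)$ proportional to the uniform measure on $[-1,1]$. With $k$ comparisons, only the moments of this measure up to order $k-2$ matter. By Gauss quadrature, the smallest symmetric interval carrying a measure with those moments is $[-\zeta_k,\zeta_k]$.

We use Gauss quadrature in the following form [12]. The $j$ zeros of $L_j$ are simple, lie in $(-1,1)$, and are symmetric about $0$. There are positive weights such that $\int_{-1}^1f$ equals the weighted sum of $f$ over these zeros for every polynomial $f$ of degree at most $2j-1$.

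## IV. Proofs of Upper Bounds

### A. From Rigidity to Testing

**Lemma 1 (Estimation of Tree Densities).** *Let $np\le1$. With probability at least $3/4$, the estimates of all scored trees with at most $r$ edges are within $\sigma_r$ of their densities.*

*Proof.* Consider a tree with $v\le r+1$ vertices. Omitting non-injective maps causes a bias of at most $v^2/n$. The indicators of two injections are independent unless their images share $s\ge1$ edges. The shared edges form a forest, so the images then share at least $s+1$ vertices. There are at most $(v+1)^v$ patterns of shared vertices. After normalization, each contributes at most $n^{-s-1}p^{-s}\le(n(np)^r)^{-1}$ to the variance. There are at most $(Cr)^r$ scored trees, so Chebyshev's inequality and a union bound finish the proof. ∎

On the event of Lemma 1, the test accepts if $P\in\mathcal M_0$. On the same event, acceptance implies $d_r(P,B)\le2\sigma_r$ for some $B\in\mathcal M_0$. Theorem 3 therefore gives $\varepsilon_{\mathsf c}^2\le C\sigma_{r_0}^{1/2}$, which is the upper bound in part 1 of Theorem 1. Proposition 1 gives
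$$\varepsilon_{\mathsf c}^2\le Ce^{-cr^2}+C^r\sigma_r .$$
For part 2, take $r=\lfloor1/(2\gamma)\rfloor$, the bound being trivial if $\gamma>1/2$. For Theorem 2, take $r=\lceil C\sqrt{\log n}\rceil$, which makes the right side $n^{-1/2+o(1)}$.

### B. Proof of Proposition 1

In a BTL model, the scores are proportional to the ratio of the right and left Perron vectors of the matrix of win probabilities. This ratio is the power-weakness ratio of [13]. We approximate the two vectors by polynomials that annihilate the next few eigenvalues, as in Krylov subspace methods.

Let $K_{ij}=(1+t_{ij})/(2n)$. Its entries are of order $1/n$. Hence its Perron eigenvalue $\lambda$ lies in $[c,1]$, and each of its right and left Perron vectors $\phi,\psi$ has comparable entries. The stochastic matrix $K_{ij}\phi_j/(\lambda\phi_i)$ has entries at least $c/n$. Doeblin's bound gives a constant $\omega<1$ with
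$$K^a=\lambda^a\big(\Pi+O(\omega^a)\big),\qquad \Pi=\frac{\phi\psi^{\mathrm T}}{\psi^{\mathrm T}\phi},\qquad \Pi_{ij}\asymp\frac1n,\tag{2}$$
in the $\ell^\infty$ operator norm. The same holds for $K^{\mathrm T}$.

For the model $B$ with parameters $x$, the matrix $K$ equals $\operatorname{diag}(e^x)H\operatorname{diag}(e^{-x})$, where
$$H_{ij}=\frac1{2n\cosh(x_i-x_j)}=\frac{\sqrt{(1-u_i^2)(1-u_j^2)}}{2n}\sum_{l\ge0}(u_iu_j)^l,\qquad u_i=\tanh(x_i-x_1).$$
So $H$ is positive semidefinite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, padded with zeros. The terms $l<\ell$ have total rank at most $\ell$, and the rest have trace at most $\tau^{2\ell}$. Thus $\lambda_{\ell+1}\le\tau^{2\ell}$. Also $\lambda_2\le\omega\lambda_1$ by (2).

Take a large integer constant $L$, and let $\ell=\lfloor(r-1)/(4L+4)\rfloor$ and $a=L\ell$. We may assume $\ell\ge1$ and $d_r(P,B)\le C^{-r}$ for a large $C$, since otherwise $x'=0$ works. Set
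$$h(z)=\prod_{j=2}^\ell(z-\lambda_j),\qquad q(z)=z^ah(z).$$
For each of the two models, using this same $q$, define $f=q(K)\mathbf 1$, $g=q(K^{\mathrm T})\mathbf 1$ and
$$Q=\operatorname*{avg}_{i,j}\big(f_jg_i(1+t_{ij})-f_ig_j(1-t_{ij})\big)^2 .$$
Expanding $Q$ gives trees made of a central edge with a quadratic weight and four paths of length at most $a+\ell$. The averages of $f$ and $K^a\mathbf 1$ expand into paths. Each of these three quantities therefore differs between $P$ and $B$ by at most $C^rd_r(P,B)$.

For $B$, the matrix $q(H)$ is within $\lambda_{\ell+1}^a$ of its rank-one Perron part in spectral norm. That part makes every summand of $Q$ vanish. Hence $Q(B)\le C\tau^{4\ell a}\le Ce^{-cr^2}$.

For either model, (2) gives
$$f_i=\lambda^a\big(h(\lambda)(\Pi\mathbf 1)_i+O(2^\ell\omega^a)\big),$$
and likewise for $g$. For $B$ we have $h(\lambda_1)\ge c_0^\ell$ for a constant $c_0>0$. Choose $L$ so that the error term is at most a sufficiently small constant times $c_0^\ell$. Then $\operatorname{avg}f\ge c\,c_0^\ell\operatorname{avg}(K^a\mathbf 1)$ for $B$. Both averages are at least $c^r$, so the inequality holds for $P$ with a quarter of the constant. It follows that $h(\lambda)\ge c\,c_0^\ell$ for $P$, and so $f_i\asymp g_i\asymp\lambda^ah(\lambda)\ge c^r$.

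Now $x_i'=\frac12\log(f_i/g_i)$ is bounded, and
$$Q(P)=\operatorname*{avg}_{i,j}\,(f_ig_j+f_jg_i)^2\big(t_{ij}-\tanh(x'_i-x'_j)\big)^2.$$
The quantity to be bounded is thus at most $C^r(Q(B)+d_r(P,B))$. Adjusting the constants completes the proof. ∎

### C. Lemmata for Theorem 3

Throughout this subsection and the next, $\tau<\zeta_k$, so $k\ge4$. We first fit scores whose normalized residuals have zero row sums.

**Lemma 2 (Fitted Scores).** *For every model $P$ there is $x\in\mathbb R^n$ such that, with*
$$A_{ij}=\tanh(x_i-x_j),\quad\Delta_{ij}=t_{ij}-A_{ij},\quad y_{ij}=\frac{\Delta_{ij}}{1-A_{ij}^2},\quad N_i=\operatorname*{avg}_j\Delta_{ij}^2,\quad N=\operatorname*{avg}_iN_i,$$
*the following hold.*

1. *$\|x\|_\infty\le X$ for a constant $X$, and $\operatorname{avg}_jy_{ij}=0$ for every $i$.*
2. *If $\|x'\|_\infty$ and $|z|$ are bounded by a constant, then*
$$N\le C\operatorname*{avg}_{i,j}\big(t_{ij}-\tanh(x_i'-x_j')\big)^2,\qquad N_i\le C\operatorname*{avg}_j\big(t_{ij}-\tanh(z-x_j)\big)^2.$$
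3. *Let $b_i=\operatorname{avg}_jt_{ij}$. For every Lipschitz $\varphi$ on $[-X,X]^4$ and $\eta>0$, there is a polynomial $w$, with degree and coefficients bounded in terms of $\varphi$ and $\eta$, such that*
$$|\varphi(x_{i_1},\dots,x_{i_4})-w(b_{i_1},\dots,b_{i_4})|\le\eta+C_\varphi\sum_v\sqrt{N_{i_v}}.$$
*The sum runs over the coordinates on which $\varphi$ depends.*

*Proof.* Let
$$\Lambda(t,u)=\int_{\operatorname{artanh}t}^u(\tanh z-t)\cosh^2z\,dz.$$
This function tends to infinity with $|u|$, and it is of order $(t-\tanh u)^2$ for bounded $u$. Let $x$ minimize $\sum_{i,j}\Lambda(t_{ij},x_i-x_j)$, shifted so that $\sum_ix_i=0$. The first-order conditions are $\sum_jy_{ij}=0$. For $u\ge0$ we have $(\tanh u-\tau)\cosh^2u\ge u-C$. At an index $i$ maximizing $x_i$, the first-order condition therefore gives $x_i=\operatorname{avg}_j(x_i-x_j)\le C$. The minimum is handled symmetrically, which proves part 1.

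For part 2, compare the objective at $x$ with its value at $x'$, and with its value when $x_i$ alone is replaced by $z$.

For part 3, the function $z\mapsto\operatorname{avg}_j\tanh(z-x_j)$ has derivative at least $c$ on $[-X,X]$. Its value at $x_i$ is within $\sqrt{N_i}$ of $b_i$. Its inverse extends to a $C$-Lipschitz map $\chi:[-1,1]\to[-X,X]$, and $|x_i-\chi(b_i)|\le C\sqrt{N_i}$. Take $w$ to be a Bernstein polynomial of $\varphi(\chi(\cdot),\dots,\chi(\cdot))$. ∎

We next work on an abstract 4-cycle, with indices modulo 4 and edge $e$ running from vertex $e$ to vertex $e+1$. Treat $x_1,\dots,x_4\in[-X,X]$ and $t_1,\dots,t_4$ as free variables. Put $\alpha_v=e^{2x_v}$ and $A_e=\tanh(x_e-x_{e+1})$, and define $\Delta_e,y_e$ as in Lemma 2. Write $t_e=\tanh\theta_e$ and $\xi_e=\theta_e-x_e+x_{e+1}$. Kolmogorov's criterion is the vanishing of
$$R=\frac12\Big[\prod_e(1+t_e)-\prod_e(1-t_e)\Big]=\sum_et_e+\sum_e\prod_{f\ne e}t_f=\frac{\sinh\sum_e\xi_e}{\prod_e\cosh\theta_e}.\tag{3}$$

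Let $D_v$ be the derivative in $x_v$ at fixed $\xi$:
$$D_v=\partial_{x_v}+(1-t_v^2)\partial_{t_v}-(1-t_{v-1}^2)\partial_{t_{v-1}}.$$
These operators commute, and we write $D^a$ for their product with multi-index $a$. By (3),
$$D_vR=(t_{v-1}-t_v)R.\tag{4}$$
Finally, let $E_e^\pm=(\alpha_e^{\pm1}+\alpha_{e+1}^{\pm1})\Delta_e$, that is,
$$E_e^+=\alpha_e(t_e-1)+\alpha_{e+1}(t_e+1),\qquad E_e^-=\frac{t_e+1}{\alpha_e}+\frac{t_e-1}{\alpha_{e+1}},\tag{5}$$
and define $J^\pm=R\sum_e(-1)^eE_e^\pm$.

**Lemma 3 (Forest Identities).**

1. *For $|a|\le k-1$, $D^aR$ is a polynomial in $t$ that is divisible by $R$ and has degree at most $k$ in each variable. Each of its monomials omits at least one of the four variables.*
2. *For $|a|\le k-2$, $D^aJ^\pm$ is a linear combination, with constant coefficients, of terms $\alpha_v^{\pm1}D^{a'}R$ with $|a'|\le k-1$. Moreover, $|D^aJ^\pm|\le C\sum_e\Delta_e^2$.*

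*Proof.* Part 1 follows from (3) and (4), because $D_v$ raises degrees by at most one and never introduces a variable that is absent from a monomial. Collecting the coefficients of $\alpha_v^{\pm1}$ in (5) and using (4) gives
$$J^\pm=-\sum_v(-1)^v\alpha_v^{\pm1}(\pm2+t_{v-1}-t_v)R=-\sum_v(-1)^vD_v(\alpha_v^{\pm1}R).$$
This yields the first claim of part 2. Also, $J^\pm$ is $\sinh(\sum_e\xi_e)$ times a smooth function vanishing at $\xi=0$, and each $D_v$ preserves this form. So $D^aJ^\pm$, as a polynomial in $\Delta$, has no constant or linear terms. ∎

The cancellation behind $J^\pm$ reflects the Möbius covariance of the cyclic product $\prod_v(z_v-z_{v+1})^{-1}$, known in physics as the Parke-Taylor factor, at $z_v=(-1)^v\alpha_v$. What matters here is that each term contains the unknown score of only one vertex.

From now on, we evaluate these functions on $(i_1,\dots,i_4)\in[n]^4$ by setting $x_v=x_{i_v}$ and $t_e=t_{i_ei_{e+1}}$, with $x$ from Lemma 2. Independence of disjoint edges and Jensen's inequality give, for all $v$ and all $e\ne f$,
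$$\operatorname{avg}\Delta_e^2|\Delta_f|\le\operatorname*{avg}_iN_i^{3/2},\qquad\operatorname{avg}\Delta_e^2\sqrt{N_{i_v}}\le\operatorname*{avg}_iN_i^{3/2}.\tag{6}$$

**Lemma 4 (Positive Combination of Identities).** *There are Lipschitz functions $\varphi_a^\pm$ on $[-X,X]^4$, depending only on $k$ and $\tau$, such that $G=\sum_{\pm}\sum_{|a|\le k-2}\varphi_a^\pm D^aJ^\pm$ satisfies*
$$\operatorname{avg}G\ge cN-C\operatorname*{avg}_iN_i^{3/2}.$$

*Proof.* **Step 1: Profiles.** Let $W=\prod_e\cosh(x_e-x_{e+1})$. By the Leibniz rule, it suffices to find $G$ among the combinations of $D^a(WJ^\pm)$, $|a|\le k-2$, with coefficients Lipschitz in $x$.

If $\xi_f=0$ for all $f\ne e$, then
$$WJ^\pm=(-1)^e\sinh^2(\xi_e)\,(1-t_e^2)\,\partial_{t_e}E_e^\pm .$$
Both this restriction and the operator $(1-t_e^2)\partial_{t_e}=\partial_{\xi_e}$ commute with every $D_v$. Moreover, $\sinh^2(\xi_e)(1-t_e^2)=y_e^2(1-A_e^2)$. So the restriction of $D^a(WJ^\pm)$ is $y_e^2(1-A_e^2)S_e'(t_e)$, where
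$$S_e=(-1)^eD^aE_e^\pm$$
is a polynomial in $t_e$ that vanishes at $A_e$. Call $(S_1,\dots,S_4)$ the *profile*, and extend this notion linearly to combinations $G$.

As in Lemma 3, $G$ is $\sinh(\sum_e\xi_e)$ times a function vanishing at $\xi=0$. Since $\xi_e=y_e+O(\Delta_e^2)$, the quadratic part of $G$ in $\Delta$ has the form $(\sum_ey_e)(\sum_ec_ey_e)$. The restrictions show that $c_e=(1-A_e^2)S_e'(A_e)$. Sorting the monomials in $\Delta$ gives
$$G=\sum_ey_e^2(1-A_e^2)S_e'(t_e)+\sum_{e\ne f}c_ey_ey_f+O\Big(\sum_{e\ne f}\Delta_e^2|\Delta_f|\Big).\tag{7}$$

**Step 2: Attainable profiles.** We claim that any polynomials $S_e$ of degree at most $k-1$, with coefficients Lipschitz in $x$, form a profile provided that
$$S_e(A_e)=0,\qquad S_e(1)=S_e(-1)=:\beta_e,\qquad\sum_e(-1)^e\beta_e=0.\tag{8}$$

By (5), the only nonzero values at $\pm1$ in the profile of $D_v(WJ^+)$ are
$$S_{v-1}(1)=S_v(-1)=4(-1)^{v-1}\alpha_v.$$
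For $D_v(WJ^-)$, they are
$$S_{v-1}(-1)=S_v(1)=4(-1)^{v-1}/\alpha_v.$$
A combination of the two therefore has $\beta_{v-1}=\beta_v=1$ and the other $\beta_e$ equal to zero. Such vectors span the hyperplane in (8), so we may assume $\beta=0$.

The operator $D_eD_{e+1}$ annihilates $E_f^+$ for $f\ne e$, while
$$D_eD_{e+1}E_e^+=2(\alpha_e+\alpha_{e+1})(1-t_e^2)(t_e-A_e).$$
Each further application of $D_e$ preserves divisibility by $(1-t_e^2)(t_e-A_e)$ and raises the degree by exactly one. The leading coefficient remains a nonzero constant times $\alpha_e+\alpha_{e+1}$. Using up to $k-4$ further applications, we obtain a basis of the polynomials of degree at most $k-1$ that vanish at $A_e$ and $\pm1$. This proves the claim.

**Step 3: Choice of profile.** Let $j=\lfloor k/2\rfloor$ and
$$s_0(t)=(\tau^2-t^2)\Big(\frac{L_j(t)}{t^2-\zeta_k^2}\Big)^2.$$
This is an even polynomial of degree $2j-2\le k-2$. Only the nodes $\pm\zeta_k$ contribute to its Gauss quadrature, so $\int_{-1}^1s_0<0$ because $\tau<\zeta_k$. Hence $s=s_0-\frac12\int_{-1}^1s_0$ is even, strictly positive on $[-\tau,\tau]$, and has integral zero over $[-1,1]$. Define
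$$\hat s=\max\Big\{s,\ \min_{[-\tau,\tau]}s\Big\},\qquad\kappa(A)=\frac{\int_A^1s}{(1-A^2)\hat s(A)}.$$
The function $\kappa$ is odd. Let $U_A$ be the polynomial of degree at most three with $U_A(A)=U_A'(A)=0$ and $U_A(\pm1)=1$. Take
$$S_e(t)=\frac{\int_{A_e}^ts}{(1-A_e^2)\hat s(A_e)}-\kappa(A_{e+2})\,U_{A_e}(t).$$
Then (8) holds with $\beta_e=\kappa(A_e)-\kappa(A_{e+2})$.

**Step 4: Averaging.** The function $s/\hat s$ is Lipschitz and equals $1$ at $t_e\in[-\tau,\tau]$. So $c_e=s(A_e)/\hat s(A_e)=1+O(|\Delta_e|)$, and (7) becomes
$$G=\sum_ey_e^2\frac{s(t_e)}{\hat s(A_e)}-\sum_e\kappa(A_{e+2})\,y_e^2(1-A_e^2)U'_{A_e}(t_e)+\sum_{e\ne f}y_ey_f+O\Big(\sum_{e\ne f}\Delta_e^2|\Delta_f|\Big).$$
The first sum has average at least $cN$. The second has average zero, because edges $e$ and $e+2$ are disjoint and $\kappa(A_{ij})$ is skew-symmetric. The third has average zero by part 1 of Lemma 2. The last term is bounded by (6). ∎

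### D. Proof of Theorem 3

Fix a small $\eta>0$ and an integer $M$, large in terms of $\eta$. For a position $v$, a multi-index $|a|\le k-1$, and a monomial $w$ of degree at most $M$ in each variable, define
$$I(i)=\operatorname{avg}\big[\,w(b_{i_1},\dots,b_{i_4})\,D^aR\ \big|\ i_v=i\,\big].$$
Let $V_i$ be the sum of $|I(i)|$ over these finitely many choices.

By Lemma 3, $I$ is a combination of rooted forest densities, where each factor $b$ is a pendant edge. Squaring and averaging glues two such forests at the root. So $\operatorname{avg}_iI(i)^2$ is a fixed polynomial in the densities of trees with at most $8M+6$ edges. It vanishes for $B$, because $R$ does. By the Cauchy-Schwarz inequality,
$$\operatorname*{avg}_iV_i\le C_\eta\,d_r(P,B)^{1/2}\qquad\text{for }r\ge8M+6.\tag{9}$$

**A bound on the total residual.** In $G$, replace each $\varphi_a^\pm$ by the polynomial from part 3 of Lemma 2. By part 2 of Lemma 3 and (6), this changes $\operatorname{avg}G$ by at most $C\eta N+C\operatorname{avg}_iN_i^{3/2}$. The new average is a combination of terms $\operatorname{avg}_ie^{\pm2x_i}I(i)$. Lemma 4 therefore gives, for small $\eta$,
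$$N\le C_1\operatorname*{avg}_iN_i^{3/2}+C_\eta\operatorname*{avg}_iV_i,\tag{10}$$
where $C_1$ does not depend on $\eta$.

**A bound on each row.** Fix $i_1=i$, and let $R_0=R(t_1,A_2,A_3,t_4)$. This is affine in each of $t_1$ and $t_4$. Hence it is a combination of
$$1,\qquad t_1-A_2,\qquad A_3-t_4,\qquad(t_1-A_2)(A_3-t_4),$$
with coefficients smooth in $(x_2,x_3,x_4)$. By (4), $R_0^2$ equals the same combination of $R$, $D_2R$, $D_4R$ and $D_2D_4R$, up to an error $O(|\Delta_2|+|\Delta_3|)$. Apply part 3 of Lemma 2 to the coefficients, which do not involve $x_1$. Averaging over $i_2,i_3,i_4$ gives
$$\operatorname{avg}[R_0^2\mid i_1=i]\le C(\eta+\sqrt N)+C_\eta V_i.$$

Put $z_j=\operatorname{artanh}t_{ij}+x_j$, so that $t_{ij}=\tanh(z_j-x_j)$. By (3), $|R_0|\ge c|z_{i_2}-z_{i_4}|$. The left side above is thus at least $c\operatorname{avg}_j(z_j-\bar z)^2$, where $\bar z=\operatorname{avg}_jz_j$. Part 2 of Lemma 2 with $z=\bar z$ yields
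$$N_i\le C(\eta+\sqrt N)+C_\eta V_i.\tag{11}$$

**Combining the bounds.** Suppose that $N\le\eta^2$. By (11), each $i$ satisfies $N_i\le C\eta$ or $C_\eta V_i\ge\eta$. Since $N_i\le4$, in both cases
$$N_i^{3/2}\le C_2\sqrt\eta\,N_i+C_\eta'V_i,$$
with $C_2$ independent of $\eta$. Fix $\eta$ so that also $C_1C_2\sqrt\eta\le1/2$. Then (9) and (10) give
$$\operatorname{dist}(P)^2\le N\le Cd_r(P,B)^{1/2}\qquad\text{for }r\ge8M+6.$$

Finally, by Proposition 1 and part 2 of Lemma 2, there is $r_0\ge8M+6$ such that $N\le\eta^2/2+Cd_{r_0}(P,B)$ always holds. If $N>\eta^2$, then $d_{r_0}(P,B)\ge c$, and the theorem is trivial. ∎

## V. Proofs of Lower Bounds

### A. Priors and Their Laws on Forests

Let $np=n^{-\gamma}$, and fix $r$ with $(r+1)\gamma>1$. In Sections V-A to V-D, constants may depend on $\gamma$. The expected number of cycles is at most $\sum_{j\ge3}(np)^j$, and that of subtrees with $r+1$ edges is $O(n(np)^{r+1})$. Both tend to zero. So with probability $1-o(1)$, the observed graph is a forest whose components have at most $r$ edges.

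A *type prior* gives the agents independent types from a finite set, with probabilities $w_u$. Given the types, it draws the margins $t_{ij}$, $i<j$, independently from laws $\nu_{uv}$ on $[-\tau,\tau]$, where $\nu_{vu}$ is the reflection of $\nu_{uv}$.

Define polynomials $T_a$ by $T_a(\tanh\theta)=\frac{d^a}{d\theta^a}\tanh\theta$. Thus $T_0=t$ and $T_1=1-t^2$. In general $T_a$ has degree and parity $a+1$, and it is divisible by $1-t^2$ for $a\ge1$. Put $M_a(u,v)=\int T_a\,d\nu_{uv}$ for $0\le a<k$, so that
$$M_a(v,u)=(-1)^{a+1}M_a(u,v).\tag{12}$$
For a tree with at most $r$ edges and edge labels $a_e\in\{0,\dots,k-1\}$, average $\prod_eM_{a_e}$ over independent types at the vertices. Collect these averages in a vector $\Phi(w,M)$.

The polynomials $1,T_0,\dots,T_{k-1}$ span those of degree at most $k$. Therefore the probability of any outcome on a component with at most $r$ edges is a fixed polynomial in $\Phi$. Given the graph, different components are independent.

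Call $\mu=(w_u,x_u)_u$ *admissible* if $w$ is a positive probability vector and the $x_u$ are real, with $A_{uv}=\tanh(x_u-x_v)\in(-\tau,\tau)$. Taking $\nu_{uv}$ to be the point mass at $A_{uv}$ gives a prior on $\mathcal M_0$. We denote its vector by $\Phi(\mu)$.

We use Le Cam's bound. Suppose one prior is supported on $\mathcal M_0$ and another gives mass $1-o(1)$ to $\mathcal M(\epsilon)$. If the two laws of the data are within $1/4$ in total variation, then $\varepsilon_{\mathsf c}\ge\epsilon$ for large $n$.

**Lemma 5 (Separation of Noisy Models).** *If every $\nu_{uv}$ has variance at least $\eta$, then $\operatorname{dist}(P)^2\ge c\eta$ with prior probability $1-O(1/(n\eta^2))$.*

*Proof.* Let
$$Z=\operatorname*{avg}_{i,j,l}\,(t_{ij}+t_{jl}+t_{li}+t_{ij}t_{jl}t_{li})^2.$$
The bracket vanishes for BTL models and is 2-Lipschitz in each margin, so $Z\le36\operatorname{dist}(P)^2$. It is affine in $t_{ij}$ with slope at least $1-\tau^2$, so $\mathbb EZ\ge c\eta$. Disjoint triples are independent, so $\operatorname{var}Z=O(1/n)$. Chebyshev's inequality completes the proof. ∎

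### B. A Scaling Symmetry

Let $\rho\cdot\Phi$ be the vector obtained by multiplying each coordinate of $\Phi$ by $\rho^{\sum_ea_e}$. This is the effect of replacing each $M_a$ by $\rho^aM_a$.

With $\ell$ types, $\Phi(\mu)$ is a rational function of the $w_u$ and $\alpha_u=e^{2x_u}$, with real coefficients. It is regular on the irreducible variety
$$\Omega_\ell=\Big\{(w,\alpha)\in\mathbb C^{2\ell}:\ \sum_uw_u=1,\ \ \alpha_u+\alpha_v\ne0\text{ for all }u,v\Big\}.$$
The admissible points form an open set of real points, so they are Zariski dense in $\Omega_\ell$.

For admissible $\mu$ and an odd integer $\rho\ge1$, let $\mu^{1/\rho}\in\Omega_{\rho\ell}$ replace each score by a uniformly random complex $\rho$-th root. Thus $x_u$ becomes $(x_u+\mathrm i\pi J)/\rho$, with $J$ uniform modulo $\rho$. Since $\rho$ is odd, no pole of $\tanh$ is met. The product $\prod_{j=0}^{\rho-1}\cosh(z+\mathrm i\pi j/\rho)$ is proportional to $\cosh\rho z$. Taking $a+1$ derivatives of the logarithm gives
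$$\frac1\rho\sum_{j=0}^{\rho-1}T_a\big(A_{uv}^{(j)}\big)=\rho^aT_a(A_{uv}),\qquad A_{uv}^{(j)}=\tanh\frac{x_u-x_v+\mathrm i\pi j}\rho.\tag{13}$$
On a tree, the differences of the $J$'s across the edges are independent and uniform modulo $\rho$. Hence
$$\Phi(\mu^{1/\rho})=\rho\cdot\Phi(\mu).\tag{14}$$

**Lemma 6 (Real Scalings).** *There is an admissible $\mu$ such that, for every real $\rho$ sufficiently close to $1$, some admissible $\mu'$ satisfies $\Phi(\mu')=\rho\cdot\Phi(\mu)$.*

*Proof.* The Zariski closures of $\Phi(\Omega_\ell)$ are irreducible, increase with $\ell$, and have bounded dimension. So they equal a single variety $\mathcal X$, defined over $\mathbb R$, for all large $\ell$. By (14) and Zariski density, $\rho\cdot\mathcal X\subseteq\mathcal X$ for every odd positive integer $\rho$. For $z\in\mathcal X$, any equation of $\mathcal X$ evaluated at $\rho\cdot z$ is thus a polynomial in $\rho$ with infinitely many zeros. Therefore $\rho\cdot\mathcal X\subseteq\mathcal X$ for all $\rho$.

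Fix a large $\ell$. By generic smoothness, there is a nonempty Zariski open subset of $\Omega_\ell$ on which $\Phi$ has rank $\dim\mathcal X$ and takes values at smooth points of $\mathcal X$. Choose an admissible $\mu$ in this set. Near $\Phi(\mu)$, the real points of $\mathcal X$ form a manifold of dimension $\dim\mathcal X$. The restriction of $\Phi$ to real parameters is a submersion into this manifold at $\mu$. Hence the admissible parameters cover a neighborhood of $\Phi(\mu)$ in it. ∎

### C. Lower Bound in Part 2 of Theorem 1

We now realize the same scaling by independent noise on the pairs. For $\rho<1$, the moments $\rho^aT_a(A)$ arise from a nested-logit random effect of the kind described by Cardell [14]. That effect is unbounded in log-odds and violates Assumption 1. The next lemma gives a bounded substitute.

**Lemma 7 (Bounded Noise).** *Let $\tau>\zeta_k$ and $|A|<\tau$. For every $\rho<1$ sufficiently close to $1$, there is a law $\nu$ on $[-\tau,\tau]$ with $\int T_a\,d\nu=\rho^aT_a(A)$ for $0\le a<k$.*

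*Proof.* Define
$$\mathcal Lf=\frac{1-A^2}2\int_{-1}^1\frac{f(t)-f(A)-f'(A)(t-A)}{(t-A)^2}\,dt.$$
For small $z$ and $h=\tanh z$, consider
$$f_z(t)=\frac{t+h}{1+ht}=\sum_{a\ge0}\frac{z^a}{a!}T_a(t).$$
The integrand for $f_z$ equals $-h(1-h^2)/\big((1+hA)^2(1+ht)\big)$. Since $\int_{-1}^1\frac{h\,dt}{1+ht}=2z$, we obtain
$$\mathcal Lf_z=-z\,\frac{(1-A^2)(1-h^2)}{(1+hA)^2}=-z\,\partial_zf_z(A).$$
Comparing coefficients gives $\mathcal LT_a=-aT_a(A)$.

Suppose the lemma fails along a sequence $\rho\uparrow1$. Separate the target vector from the compact convex set of moment vectors. This gives polynomials $f_\rho=\sum_{a<k}c_a(\rho)T_a$, with unit coefficient vectors, such that
$$\min_{[-\tau,\tau]}f_\rho\ \ge\ \sum_ac_a(\rho)\rho^aT_a(A)=f_\rho(A)+(1-\rho)\mathcal Lf_\rho+O((1-\rho)^2).$$
A subsequential limit $f$ is nonconstant, attains its minimum over $[-\tau,\tau]$ at $A$, and satisfies $\mathcal Lf\le0$. So $f-f(A)=(t-A)^2s$, where $s$ is nonzero, has degree at most $k-2$, is nonnegative on $[-\tau,\tau]$, and satisfies $\int_{-1}^1s\le0$.

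All $\lfloor k/2\rfloor$ Gauss nodes lie in $(-\tau,\tau)$. Quadrature forces $s$ to vanish at each of them, necessarily to second order. This is impossible, because $2\lfloor k/2\rfloor>k-2$. ∎

Take $\mu$ from Lemma 6, and fix $\rho<1$ close enough to $1$ for Lemma 6 and for Lemma 7 at every $A_{uv}$. Averaging each resulting law $\nu_{uv}$ with the reflection of $\nu_{vu}$ preserves its prescribed moments. We obtain a type prior whose vector is $\rho\cdot\Phi(\mu)=\Phi(\mu')$. Its data law is therefore within $o(1)$ of that of the BTL prior $\mu'$.

The moments for $a=0,1$ show that $\nu_{uv}$ has variance $(1-\rho)(1-A_{uv}^2)$, which is a positive constant. Lemma 5 and Le Cam's bound give $\varepsilon_{\mathsf c}\ge c_\gamma$. ∎

### D. Lower Bound in Part 1 of Theorem 1

Below the transition, noise can still be hidden to first order. Let $\mathcal A(\mu)$ be the image of the derivative of $M\mapsto\Phi(w,M)$ at the BTL array $M_a(u,v)=T_a(A_{uv})$, over all directions satisfying (12). Let $\mathcal D(\mu)\subseteq\mathcal A(\mu)$ be the image of the directions
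$$\dot M_a(u,v)=h_{uv}T_{a+1}(A_{uv}),\qquad h_{vu}=-h_{uv}.$$
These are the directions produced by deterministic changes of the log-odds.

**Lemma 8 (First-Order Matching).** *Some admissible $\mu$ satisfies $\mathcal D(\mu)=\mathcal A(\mu)$.*

*Proof.* Both spaces are images of matrices that are regular on $\Omega_\ell$. So each attains its largest dimension over $\Omega_\ell$ at an admissible point. Choose an admissible $\mu_0$ maximizing $\dim\mathcal A$ over all $\ell$, and an odd $\rho\ge k$.

At $\mu_0^{1/\rho}$, consider directions in which $h$ takes the value $h_{uv}(J-J')$ on the pair of types $(u,J),(v,J')$. As in (14), the resulting derivative equals the derivative of $\Phi(w,\cdot)$ at the array $\rho^aT_a(A_{uv})$ in the direction
$$\dot M_a(u,v)=\frac1\rho\sum_jh_{uv}(j)\,T_{a+1}\big(A_{uv}^{(j)}\big).$$
The $\rho$ numbers $A_{uv}^{(j)}$ are distinct and differ from $\pm1$, and $T_{a+1}/(1-t^2)$ has degree $a$. By Vandermonde interpolation, every $\dot M$ is attained. If $\dot M$ satisfies (12), we may replace $h_{uv}(j)$ by $\frac12(h_{uv}(j)-h_{vu}(-j))$ to make $h$ skew-symmetric.

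Thus $\mathcal D(\mu_0^{1/\rho})\supseteq\rho\cdot\mathcal A(\mu_0)$. Some admissible $\mu$ therefore has
$$\dim\mathcal D(\mu)\ge\dim\mathcal A(\mu_0)\ge\dim\mathcal A(\mu).$$
At this $\mu$ both matrices are real, so their real images agree as well. ∎

Take this $\mu$ and a small $\eta>0$. Let $\nu_{uv}$ put mass $\eta/2$ on each of $\pm\tau$, and the remaining mass on $\tanh(x_u-x_v+\eta h_{uv})$. By Lemma 8, a real skew-symmetric $h$ can be chosen, independently of $\eta$, so that this prior has vector $\Phi(\mu)+O(\eta^2)$.

Outcome probabilities on a component with at most $r$ edges are bounded below. So the two priors give laws at squared Hellinger distance $O(\eta^4)$ on each such component. The expected number of nontrivial components is at most $m=\binom n2p$. The total variation distance between the data laws is therefore $O(\eta^2\sqrt m)+o(1)$.

Choose $\eta=cm^{-1/4}$ with $c$ small. Each $\nu_{uv}$ has variance at least $\eta\tau^2$, and $n\eta^2\to\infty$. Lemma 5 and Le Cam's bound give $\varepsilon_{\mathsf c}\ge c_\gamma m^{-1/8}$, as required. ∎

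### E. Lower Bound in Theorem 2

This is the standard random-sign argument. Compare $t\equiv0$ with independent fair margins $t_{ij}=\pm\epsilon$. On any graph, the edges are independent under both priors, and their outcome probabilities differ by $O(\epsilon^2)$. The total variation distance is thus $O(\epsilon^2\sqrt m)$, where $m=\binom n2p\le n$.

For distinct $i,j,l$, the bracket in Lemma 5 has modulus at least $\epsilon-\epsilon^3$. Hence $\operatorname{dist}(P)\ge c\epsilon$ for small $\epsilon$. Taking $\epsilon=cn^{-1/4}$ completes the proof. ∎

## VI. Conclusion

Under random sampling, the BTL model can be tested from a forest in which almost no agent appears. Whether polynomially fewer pairs than agents suffice is decided by comparing the dynamic range with a zero of a Legendre polynomial.

Our results do not cover the boundary case $\tau=\zeta_k$. Below the transition, they determine the exponent of the critical threshold only up to $O(\gamma)$. We have not tried to minimize the tree size $r_0$, which governs how small a power of $n$ suffices, or to make the test computationally efficient. The proofs also rely on the algebra of the logistic link, and we do not know whether other Thurstone models have a similar transition.
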